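\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{A counting proof of the consistency of the maximum likelihood estimator for an $(L,1)$ random walk in a random environment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}

\begin{abstract}
Wang and Zhang proved that the maximum likelihood estimator (MLE) of the environment parameter of a ballistic $(2,1)$ random walk is consistent. Their proof goes through a multitype branching process and its invariant distribution. We give a short elementary proof. The first jumps made from each site provide a test with exponentially small errors, and paths of linear length produce only subexponentially many likelihood functions. A union bound then gives the theorem. The argument covers every $L\ge1$ and yields almost sure convergence.
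\end{abstract}

\section{Introduction}

A basic statistical problem for a random walk in a random environment (RWRE) is to recover the law of the environment from one trajectory. Adelman and Enriquez \cite{ae} did this by estimating moments. For the ballistic nearest neighbor walk, Comets et al.\ \cite{cfl} introduced an MLE and proved that it is consistent. Their method was adapted to the sub-ballistic regime by Falconnet et al.\ \cite{fgl}, and to $(L,1)$ RWRE, which may jump as far as $L$ to the left but only $1$ to the right, by Wang and Zhang \cite{wz}. These three proofs follow Wald's scheme \cite{wald}. One encodes the path by a branching process with immigration, finds the invariant distribution of that process, deduces a locally uniform limit for the normalized log-likelihood, and shows that the limit is finite and has a unique maximizer. Already for $L=2$, the branching process of \cite{wz} has three types.

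In this paper we prove the theorem of Wang and Zhang without any of these steps. Suppose that the walk is observed until it hits $n$. It must jump to the right from each of the sites $0,\dots,n-1$, so we see the whole initial run of left jumps from each of them. These runs are i.i.d., and they give a test of the true parameter with exponentially small errors. Hence a fixed wrong parameter has only an exponentially small chance of beating the true one. On the other hand, the likelihood depends only on an unordered list of vectors of jump counts, and paths of length at most $Cn$ produce only $e^{o(n)}$ such lists. It is enough to exclude one wrong parameter for each list, which a union bound does.

The ingredients have precedents. Comparing the MLE with another procedure, at the cost of the number of values of a sufficient statistic, belongs to the method of types \cite{cs}. Our closest model is Acharya et al.\ \cite[Theorem 3]{ados}, where that number is a count of integer partitions; we also borrow the word ``profile'' from that setting. Proving consistency by exponential tests and a change of measure goes back to Schwartz \cite{sch}, and related arguments for the MLE with dependent data appear in \cite{dmov,ej}. Reading moments from the successive jumps out of a site is the idea of \cite{ae}, and for $L=1$ Diel and Lerasle \cite[Theorem 3]{dl} obtained exponential bounds for similar moment estimators by way of the branching process. Our contribution is to combine these ideas so that neither the branching process nor a limit of the log-likelihood is needed.

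{\it Notes:} Apart from the Stone--Weierstrass theorem and the Borel--Cantelli lemma, we quote two classical results. The first is Hoeffding's inequality \cite{ho}: the average of $n$ i.i.d.\ $\{0,1\}$-valued variables differs from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. The second is Birkhoff's theorem: the averages of a stationary integrable sequence converge almost surely to a finite limit. The latter serves only to strengthen convergence in probability to almost sure convergence. No result of \cite{cfl} or \cite{wz} is used.

Section \ref{main} describes the model and states the theorems. Section \ref{path} constructs the test, counts the likelihood functions and bounds the length of the path. Section \ref{cons} contains the union bound.

\section{Model and main results}\label{main}

\subsection{$(L,1)$ RWRE and its preliminaries}

Fix $L\ge1$. Let $D=\{-L,\dots,-1,1\}$ and let $\Delta$ be the simplex of probability vectors $p=(p(j))_{j\in D}$. Let $(\nu_\theta)_{\theta\in\Theta}$ be a family of probability measures on $\Delta$, indexed by a compact metric space $(\Theta,\rho)$. In \cite{wz}, $\Theta$ is a compact subset of $\mathbb R^d$. Given an environment $\omega=(\omega_x)_{x\in\mathbb Z}\in\Delta^{\mathbb Z}$, the walk is the Markov chain with $X_0=0$ and
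$$P_\omega(X_{t+1}=x+j\mid X_t=x)=\omega_x(j),\qquad j\in D.$$
We write $\mathbb P^\theta=\nu_\theta^{\otimes\mathbb Z}$ for the law of the environment and $\mathbf P^\theta=\int P_\omega\,\mathbb P^\theta(d\omega)$ for the annealed law. The corresponding expectations are $E_\omega$, $\mathbb E^\theta$ and $\mathbf E^\theta$. The true parameter is $\theta^*\in\Theta$, and a superscript $*$ stands for $\theta^*$. For $n\ge0$, let $T_n=\inf\{t\ge0:X_t=n\}$.

The first three conditions of \cite{wz} are formulated for $L=2$. In that case put
$$a_x=\frac{\omega_x(-1)}{\omega_x(1)},\qquad b_x=\frac{\omega_x(-2)}{\omega_x(1)},\qquad
A_x=\begin{pmatrix}a_x&b_x&0\\ a_x&b_x&1\\ a_x&b_x&0\end{pmatrix},$$
and, with $\mathbf e_1=(1,0,0)$,
$$\pi(\omega)=1+\sum_{i\ge1}\mathbf e_1A_i\cdots A_1(2,1,2)^\top.$$

\noindent{\bf (C1)} {\it $\inf_{\theta\in\Theta}\mathbb E^\theta\log\omega_0(j)>-\infty$ for each $j\in D$.}

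\smallskip
\noindent{\bf (C2)} {\it The top Lyapunov exponent of $\{A_x\}$ is negative.}

\smallskip
\noindent{\bf (C3)} {\it $\mathbb E^\theta\pi(\omega)<\infty$ for each $\theta\in\Theta$.}

\subsection{The $M$-estimator}

Let $\mathbb N=\{0,1,2,\dots\}$. For $\mathbf k=(k_j)_{j\in D}\in\mathbb N^D$, define the moment
$$m_\theta(\mathbf k)=\int_\Delta\prod_{j\in D}p(j)^{k_j}\,\nu_\theta(dp).$$
For $n\ge1$, let $\Gamma_n$ be the countable set of finite paths with steps in $D$ that start at $0$ and end at their first visit to $n$. For $\gamma\in\Gamma_n$, let $N_{x,j}(\gamma)$ be the number of its jumps from $x$ to $x+j$, and set $\mathbf N_x(\gamma)=(N_{x,j}(\gamma))_{j\in D}$. The criterion function is
\begin{equation}\label{crit}
l_n(\theta,\gamma)=\sum_{x=0}^{n-1}\log m_\theta(\mathbf N_x(\gamma)),
\end{equation}
with $0^0=1$ and $\log0=-\infty$. We write $l_n(\theta)$ for its value at the observed path $X_{[0,T_n]}=(X_0,\dots,X_{T_n})$. For $L=2$ this is the criterion of \cite{wz}, where $N_{x,1}$ is written in the equivalent form $1+N_{x+1,-1}+N_{x+1,-2}+N_{x+2,-2}$. The two remaining conditions make sense for every $L$.

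\medskip
\noindent{\bf (C4)} {\it The map $\theta\mapsto\nu_\theta$ is weakly continuous.}

\smallskip
\noindent{\bf (C5)} {\it The map $\theta\mapsto\nu_\theta$ is injective.}

\medskip
Under (C4) each $m_\theta(\mathbf k)$ is continuous in $\theta$, so $l_n$ attains its maximum on $\Theta$.

\begin{definition}
An MLE is any measurable choice $\hat\theta_n\in\operatorname{Argmax}_{\theta\in\Theta}l_n(\theta)$.
\end{definition}

The following is Theorem 1 of \cite{wz}, where the convergence is stated in probability.

\begin{theorem}[Consistency]\label{t1}
Let $L=2$ and assume (C1)--(C5). Then every choice of the MLE satisfies $\hat\theta_n\to\theta^*$, $\mathbf P^*$-almost surely and hence in $\mathbf P^*$-probability.
\end{theorem}

All that we need from (C1)--(C3) is $\mathbf E^*T_1<\infty$, which is proved in Proposition \ref{mean}. So Theorem \ref{t1} is a special case of the next statement.

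\begin{theorem}\label{t2}
Let $L\ge1$. Assume (C4), (C5) and $\mathbf E^*T_1<\infty$. Then every choice of the MLE satisfies $\hat\theta_n\to\theta^*$, $\mathbf P^*$-almost surely.
\end{theorem}

\begin{remark}
Theorem \ref{t2} does not require the walk to be transient or elliptic under the wrong parameters. One may therefore take for $\Theta$ the weakly compact set of all probability measures on $\Delta$, and conclude that the nonparametric MLE is consistent too.
\end{remark}

\section{A test and a count for the paths of $(L,1)$ RWRE}\label{path}

\subsection{Criterion function $l_n(\theta)$ as an exact log-likelihood}

The criterion (\ref{crit}) ignores the negative sites, so we change the law of the environment only on the other sites. Let $\mathbf Q^\theta$ be the annealed law of the walk when the $\omega_x$ are independent, with law $\nu_\theta$ for $x\ge0$ and law $\nu_{\theta^*}$ for $x<0$. Thus $\mathbf Q^{\theta^*}=\mathbf P^*$. We identify a set $B\subset\Gamma_n$ with the event $\{T_n<\infty,\ X_{[0,T_n]}\in B\}$.

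A path $\gamma\in\Gamma_n$ has quenched probability $\prod_{x<n}\prod_{j\in D}\omega_x(j)^{N_{x,j}(\gamma)}$. Integrating site by site gives
$$\mathbf Q^\theta(\gamma)=e^{l_n(\theta,\gamma)}\prod_{x<0}m_{\theta^*}(\mathbf N_x(\gamma)).$$
The last product does not depend on $\theta$. Hence
\begin{equation}\label{change}
l_n(\theta,\gamma)\ge l_n(\theta^*,\gamma)\quad\Longrightarrow\quad\mathbf P^*(\gamma)\le\mathbf Q^\theta(\gamma).
\end{equation}

\subsection{A test from the first jumps out of each site}

\begin{lemma}\label{test}
Assume (C4) and (C5), and let $F\subset\Theta\setminus\{\theta^*\}$ be compact. There are constants $c,c'>0$ and sets $G_n\subset\Gamma_n$ such that, for all $n\ge1$ and $\theta\in F$,
$$\mathbf P^*(\Gamma_n\setminus G_n)\le c'e^{-cn},\qquad \mathbf Q^\theta(G_n)\le2e^{-cn}.$$
\end{lemma}

\begin{proof}
Polynomials in $p(-L),\dots,p(-1)$ are dense in $C(\Delta)$, so the moments $m_\theta(\mathbf k)$ with $k_1=0$ determine $\nu_\theta$. By (C4) and (C5), the sets $\{\theta:|m_\theta(\mathbf k)-m_{\theta^*}(\mathbf k)|>2\delta\}$, for $k_1=0$ and $\delta>0$, form an open cover of $F$. Hence there are $\delta>0$ and a finite set $K$ of vectors with $k_1=0$ such that
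\begin{equation}\label{sep}
\max_{\mathbf k\in K}|m_\theta(\mathbf k)-m_{\theta^*}(\mathbf k)|>2\delta\qquad\text{for all }\theta\in F.
\end{equation}

We realize the walk by the usual stack construction (see, e.g., \cite{df}). Given $\omega$, take independent variables $\xi_{x,i}$, $x\in\mathbb Z$, $i\ge1$, where $\xi_{x,i}$ has law $\omega_x$, and let the walk jump by $\xi_{x,i}$ on its $i$-th visit to $x$. For $\mathbf k\in K$, fix a word $w_{\mathbf k}$ in which each letter $j\in D$ occurs $k_j$ times. This word consists of left jumps only. Put
$$f_n(\mathbf k)=\frac1n\#\{0\le x<n:\ (\xi_{x,1},\xi_{x,2},\dots)\text{ begins with }w_{\mathbf k}\}.$$
Under $\mathbf Q^\theta$ the stacks at the sites $x\ge0$ are i.i.d., and each begins with $w_{\mathbf k}$ with probability $m_\theta(\mathbf k)$. By Hoeffding's inequality, with $c=2\delta^2$,
\begin{equation}\label{hoef}
\mathbf Q^\theta\big(|f_n(\mathbf k)-m_\theta(\mathbf k)|>\delta\big)\le2e^{-cn}\qquad\text{for all }\theta\in\Theta.
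\end{equation}

On $\{T_n<\infty\}$, the number $f_n(\mathbf k)$ is a function of the path $X_{[0,T_n]}$. Indeed, for $0\le x<n$ the path contains a jump from $x$ to $x+1$. It therefore reveals the stack at $x$ up to the first letter $1$, and this decides whether the stack begins with $w_{\mathbf k}$. So we may define $G_n$ as the set of paths in $\Gamma_n$ for which
$$|f_n(\mathbf k)-m_{\theta^*}(\mathbf k)|\le\delta\qquad\text{for all }\mathbf k\in K.$$
The first bound follows by summing (\ref{hoef}) over $\mathbf k\in K$ with $\theta=\theta^*$. For $\theta\in F$, take $\mathbf k$ attaining the maximum in (\ref{sep}). Then $|f_n(\mathbf k)-m_\theta(\mathbf k)|>\delta$ on $G_n$, and (\ref{hoef}) gives the second bound.
\end{proof}

\subsection{The number of criterion functions}

Write $|\mathbf v|$ for the sum of the entries of a nonnegative vector $\mathbf v$. The \emph{profile} of $\gamma\in\Gamma_n$ is the function
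$$h(\mathbf k)=\#\{0\le x<n:\mathbf N_x(\gamma)=\mathbf k\},\qquad\mathbf k\in\mathbb N^D\setminus\{\mathbf 0\}.$$
By (\ref{crit}), paths with the same profile have the same criterion function $l_n(\cdot,\gamma)$. The length of a path is its number of jumps.

\begin{lemma}\label{count}
For each $\eta>0$ there is $Z_\eta<\infty$ such that, for all $n$ and $M$, the paths in $\Gamma_n$ of length at most $M$ have at most $Z_\eta e^{\eta M}$ different profiles.
\end{lemma}

\begin{proof}
This is the standard generating function bound for partitions. Each of these profiles has weight $\|h\|:=\sum_{\mathbf k}|\mathbf k|h(\mathbf k)\le M$. Summing over all finitely supported $h:\mathbb N^D\setminus\{\mathbf 0\}\to\mathbb N$, we see that their number is at most
$$\sum_he^{\eta(M-\|h\|)}=e^{\eta M}\prod_{\mathbf k\ne\mathbf 0}\big(1-e^{-\eta|\mathbf k|}\big)^{-1}.$$
The product is finite because $\sum_{\mathbf k\in\mathbb N^D}e^{-\eta|\mathbf k|}=(1-e^{-\eta})^{-(L+1)}<\infty$.
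\end{proof}

\subsection{The length of the path}

The two facts in this subsection are known. In particular, \cite{wz} derives the identity $\mathbf E^*T_1=\mathbb E^*\pi(\omega)$ from the branching process. We need only an inequality, and we prove it directly.

\begin{proposition}\label{mean}
Let $L=2$ and assume (C1) and (C3). Then $\mathbf E^*T_1\le\mathbb E^*\pi(\omega)<\infty$.
\end{proposition}

\begin{proof}
By (C1), almost surely $\omega_x(1)>0$ for all $x$. Fix such an $\omega$ and an integer $M\ge1$, and stop the walk at $\tau=\min(T_1,M)$. By the Markov property, the mean number of its jumps from $x$ to $x+j$ is $\omega_x(j)E_\omega\#\{t<\tau:X_t=x\}$. So if $r_x$ is the mean number of jumps $x\to x+1$, then
$$\mathbf u_x=(a_xr_x,\ b_xr_x,\ b_{x+1}r_{x+1})$$
lists the mean numbers of jumps $x\to x-1$, $x\to x-2$ and $x+1\to x-1$. These are all the ways to leave $[x,\infty)$. For $x<0$, the walk starts in $[x+1,\infty)$ and cannot re-enter this set more often than it leaves it. Thus
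$$r_1=0,\qquad r_0\le1,\qquad r_x\le|\mathbf u_{x+1}|\quad(x<0).$$
Since $\mathbf vA_x=(a_x|\mathbf v|,b_x|\mathbf v|,v_2)$, we get the entrywise inequalities $\mathbf u_0\le\mathbf e_1A_0$ and $\mathbf u_x\le\mathbf u_{x+1}A_x$ for $x<0$. Therefore
\begin{align*}
E_\omega\tau=\sum_{x\le0}\big(r_x+\mathbf u_x(1,0,1)^\top\big)
&\le1+\sum_{x\le0}\mathbf u_x(2,1,2)^\top\\
&\le1+\sum_{i\ge1}\mathbf e_1A_0A_{-1}\cdots A_{1-i}(2,1,2)^\top.
\end{align*}
The product $A_0\cdots A_{1-i}$ has the same law as $A_i\cdots A_1$. Take expectations and let $M\to\infty$.
\end{proof}

\begin{lemma}\label{length}
Let $L\ge1$. If $\mathbf E^*T_1<\infty$, then $\sup_{n\ge1}T_n/n<\infty$, $\mathbf P^*$-almost surely.
\end{lemma}

\begin{proof}
For $\mathbb P^*$-almost every $\omega$, the time $T_1$ is almost surely finite in every shift of $\omega$. By the strong Markov property, the increments $T_{n+1}-T_n$, $n\ge0$, are then finite and independent under $P_\omega$, and $T_{n+1}-T_n$ has the law of $T_1$ in the environment $(\omega_{n+x})_{x\in\mathbb Z}$. As $\mathbb P^*$ is shift invariant, the increments form a stationary integrable sequence under $\mathbf P^*$. Birkhoff's theorem gives the claim.
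\end{proof}

\section{Consistency}\label{cons}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $\varepsilon>0$ and an integer $C\ge1$. Let $F=\{\theta:\rho(\theta,\theta^*)\ge\varepsilon\}$, and take $c$, $c'$ and $G_n$ from Lemma \ref{test}. Let $B_n$ be the set of paths $\gamma\in\Gamma_n$ of length at most $Cn$ such that
\begin{equation}\label{bad}
l_n(\theta,\gamma)\ge l_n(\theta^*,\gamma)\qquad\text{for some }\theta\in F.
\end{equation}
Split $B_n$ into classes $B_{n,h}$ according to the profile $h$. By Lemma \ref{count} with $\eta=c/(2C)$, at most $Z_\eta e^{cn/2}$ classes are nonempty. All paths in a nonempty class have the same criterion function, so a single parameter $\theta_h\in F$ satisfies (\ref{bad}) for all of them. Summing (\ref{change}) over $\gamma\in B_{n,h}\cap G_n$, we obtain
$$\mathbf P^*(B_{n,h}\cap G_n)\le\mathbf Q^{\theta_h}(G_n)\le2e^{-cn}.$$
Consequently,
$$\mathbf P^*(B_n)\le\mathbf P^*(\Gamma_n\setminus G_n)+\sum_h\mathbf P^*(B_{n,h}\cap G_n)\le c'e^{-cn}+2Z_\eta e^{-cn/2}.$$
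By the Borel--Cantelli lemma, almost surely only finitely many of the events $B_n$ occur.

Since $l_n(\hat\theta_n)\ge l_n(\theta^*)$, the event $B_n$ occurs whenever $T_n\le Cn$ and $\hat\theta_n\in F$. Hence, almost surely on $\{\sup_nT_n/n\le C\}$, we have $\rho(\hat\theta_n,\theta^*)<\varepsilon$ for all large $n$. By Lemma \ref{length}, the union of the events $\{\sup_nT_n/n\le C\}$ over $C\ge1$ has probability one. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Proposition \ref{mean} gives $\mathbf E^*T_1<\infty$, so Theorem \ref{t2} applies.
\end{proof}

\end{document}
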